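# Quantitative Latent Dimension Bounds for Max-Pooling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The universality theorem for PointNet says that max-pooling networks approximate every continuous function of a point set. Its proof pools about $\epsilon^{-d}$ features to reach accuracy $\epsilon$ on Lipschitz functions of sets in $[0,1]^d$. Sum pooling needs only $2nd+1$ features for sets of $n$ points, whatever the accuracy. This paper asks how many features max pooling needs.

For fixed $d$ and all $n\ge3$, we show that the answer is $\min\{\epsilon^{-d},\ n^2\log(1/\epsilon),\ 2^n\log\log(1/\epsilon)\}$, up to factors polylogarithmic in this quantity. For fixed $n\geq 3$ it is $\Theta(d+\log\log(1/\epsilon))$. For three points in any fixed dimension it is $(1+o(1))\log_2\log_2(1/\epsilon)$. We also show that exactly $\lceil n/2\rceil$ stacked max-pooling layers are needed to remove the dependence on $\epsilon$. The proofs use the shifted grids recently introduced for Deep Sets to tie the latent dimension to the order dimension of a family of finite sets.

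**Keywords:** PointNet, Max Pooling, Deep Sets, Latent Dimension, Order Dimension.

## 1 Introduction

A basic result on learning from unordered data is that pooling networks are universal (Zaheer et al., 2017; Qi et al., 2017). These networks apply a map $\Phi:\mathbb R^d\to\mathbb R^M$ to each point, pool the results, and apply a second map $\rho$. Everything that $\rho$ knows about the input passes through $M$ numbers, and universality does not say how large this *latent dimension* must be.

For sum pooling the order of magnitude is known. On $n$ points in $\mathbb R^d$, dimension $2nd+1$ suffices at every accuracy (Amir et al., 2023), and order $nd$ is necessary (Wagstaff et al., 2022; Syed et al., 2026).

Here we study the other standard choice, the PointNet model
$$S\mapsto\rho\Big(\max_{x\in S}\Phi(x)\Big),$$
where the maximum is taken coordinatewise. The proof of Qi et al. (2017) spends one feature on each cell of a grid, so it uses about $\epsilon^{-d}$ features for accuracy $\epsilon$. Wagstaff et al. (2019) showed that exact representation needs $M\ge n$. To our knowledge, the correct order has not been determined.

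Our starting point is the Deep Sets construction of Siegel et al. (2026). They encode a point cloud by integers that depend only on the grid cells it occupies. Such a code is discontinuous, so they run it on several shifted grids, arranged so that each point spoils at most $d$ of them. We use this device to turn discrete codes for *max* pooling into continuous ones. Running it at all dyadic scales at once makes the cost of continuity additive.

### 1.1 Main Results

Let $M^*$ be the least latent dimension with which PointNet approximates every 1-Lipschitz function of at most $n$ points in $[0,1]^d$ to error less than $\epsilon$. Put $N=(\lfloor 1/(2\epsilon)\rfloor+1)^d$. We describe the results informally, in three settings.

**First setting: sets of arbitrary size.** Let $D(n,N)$ be the least number of total orders on $N$ objects such that, in every set of at most $n$ objects, each member is the largest in some order. We prove
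$$D(n,N)\le M^*\le(d+1)\,D(n+1,N).$$
It follows that one feature per cell is essentially optimal when $n\ge3\sqrt N$. At finer accuracies that are still polynomial in $1/n$, max pooling needs $\Theta(n^2)$ features in fixed dimension, while sum pooling needs $\Theta(n)$.

**Second setting: sets of fixed size.** For $n\le 2$, $O(d)$ features suffice at every accuracy. For $n\ge3$ no fixed number suffices, but the growth is only doubly logarithmic: $M^*=\Theta_n(d+\log\log(1/\epsilon))$. As $\epsilon\to0$, the coefficient of $\log_2\log_2(1/\epsilon)$ lies between $2^{n-3}$ and $O(n2^n)$, whatever the dimension. For $n=3$ it is exactly one. Combining the first two settings gives a formula that is tight up to logarithms whenever any one of $n,d,\epsilon$ is fixed.

**Third setting: stacked max pooling.** The full PointNet architecture feeds pooled features back to the points and pools again. We show that $L$ such layers admit a latent dimension independent of $\epsilon$ if and only if $n\le2L$.

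*Table 1: Latent dimension of max pooling, for $n\ge3$. The symbol $\tilde\Theta$ hides factors polylogarithmic in its argument.*

| Regime | Latent dimension | Statement |
|---|---|---|
| $n\ge3\sqrt N$ | between $(1-2/n)N$ and $N$ | Corollary 5 |
| $d$ fixed, $n^2\le N\le n^{O(1)}$ | $\Theta(n^2)$ | Corollary 5 |
| $n$ fixed | $\Theta(d+\log\log\frac1\epsilon)$ | Theorem 6 |
| one of $n,d,\epsilon$ fixed | $\tilde\Theta(\min\{N,\ n^2d\log\frac1\epsilon,\ 2^n(d+\log\log\frac1\epsilon)\})$ | Corollary 7 |
| $n=3$, $d$ fixed | $(1+o(1))\log_2\log_2\frac1\epsilon$ | Theorem 10 |
| $L$ pooling layers | bounded as $\epsilon\to0$ iff $n\le2L$ | Theorem 11 |

**Discussion and Future Work.** The results concern the latent dimension in the worst case. We do not optimize the sizes of $\Phi$ and $\rho$. The doubly logarithmic bound does not rely on extreme precision, since its features need only $O(n+\log(d/\epsilon))$ bits.

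Apart from logarithms, two gaps remain. For large $n$, the coefficient of $\log\log(1/\epsilon)$ is determined only up to a factor of order $n$. Also, when all three parameters grow and $2^n<\log N$, our bounds can differ by the factor $G$ of Corollary 7.

### 1.2 Related Work

**Pooling networks.** Bueno and Hylton (2021) characterize the functions that PointNet can approximate with unrestricted latent dimension. Closest to our question, Sarangi et al. (2025) study embeddings that turn set inclusion into coordinatewise order. For small subsets of a finite ground set, they give a doubly logarithmic lower bound and a logarithmic upper bound in the size of the ground set. They deduce that no such embedding exists on an infinite ground set. We study approximation on a continuum, where the features must also be continuous.

**Order dimension.** The number $D(n,N)$ was introduced by Dushnik (1950). Spencer (1971), with a construction due to Hajnal, showed that it has order $\log\log N$ for fixed $n\ge 3$. Füredi and Kahn (1986) proved $D=O(n^2\log N)$ using random orders, and Kierstead (1996) gave nearly matching lower bounds. We claim no new estimates for $D$. Our contributions are its link to continuous networks, the removal of the factor $d$ from that link, the exact constant for three points, and the threshold for stacked layers.

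**Shifted grids.** The grids of Siegel et al. (2026) descend from Kolmogorov (1957) and Ostrand (1965). Chan (1998) observed that an odd number of equally spaced shifts works at every dyadic scale. Chan et al. (2020) used this to build families of orders for proximity problems.

### 1.3 Paper Structure

Section 2 gives definitions and basic tools. Sections 3, 4 and 5 treat the three settings in turn. The appendix proves the estimates for $D$ that we use.

## 2 Preliminaries

**Notation.** Let $\Omega=[0,1]^d$. We write $\|\cdot\|$ for the $\ell_\infty$ norm, $\|\cdot\|_2$ for the Euclidean norm, and $\log$ for the base-two logarithm. The letter $C$ denotes absolute constants. Throughout, $0<\epsilon\le1/4$ and
$$m=\lfloor1/(2\epsilon)\rfloor+1\ge 3,\qquad N=m^d,\qquad\text{so that}\qquad \frac1m<2\epsilon\le\frac1{m-1}.$$

**Latent dimension.** Let $\mathcal S_n$ be the space of nonempty subsets of $\Omega$ with at most $n$ points. It is compact under the Hausdorff distance $d_H$ induced by $\|\cdot\|$. For $\Phi:\Omega\to\mathbb R^M$ put $F_\Phi(S)=\max_{x\in S}\Phi(x)$. This map is continuous when $\Phi$ is.

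We define $M^*=M^*(n,d,\epsilon)$ as the least $M$ such that, for every 1-Lipschitz $f:\mathcal S_n\to\mathbb R$, there are ReLU networks $\Phi:\mathbb R^d\to\mathbb R^M$ and $\rho:\mathbb R^M\to\mathbb R$ with
$$|f(S)-\rho(F_\Phi(S))|<\epsilon\qquad\text{for all }S\in\mathcal S_n .$$
Both networks may depend on $f$.

**Decoding.** All our upper bounds use the following lemma.

**Lemma 1.** *Let $\Phi:\Omega\to\mathbb R^M$ be continuous, and suppose that for $S,T\in\mathcal S_n$,*
$$F_\Phi(S)=F_\Phi(T)\ \Longrightarrow\ d_H(S,T)<2\epsilon.\tag{1}$$
*Then $M^*\le M$. Condition (1) holds in particular if, for all $x\in\Omega$ and $T\in\mathcal S_n$,*
$$\operatorname{dist}(x,T)\ge2\epsilon\ \Longrightarrow\ \Phi_k(x)>\max_{y\in T}\Phi_k(y)\ \text{ for some }k.\tag{2}$$

*Proof.* By compactness, there are $r<2\epsilon$ and $\tau>0$ such that $\|F_\Phi(S)-F_\Phi(T)\|\le3\tau$ implies $d_H(S,T)\le r$. ReLU networks are dense in the continuous functions on a compact set (Leshno et al., 1993). Replace $\Phi$ by a network within $\tau$ of it, and call the new pooled map $F$. Since $d_H\le1$,
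$$d_H(S,T)\le r+\|F(S)-F(T)\|/\tau\qquad\text{for all }S,T.$$
Hence the continuous function $\rho_0(z)=\inf_T\{f(T)+\|z-F(T)\|/\tau\}$ satisfies
$$f(S)-r\le\rho_0(F(S))\le f(S).$$
So $\rho_0+r/2$ has error at most $r/2<\epsilon$, and we may approximate it by a network.

Finally, if $d_H(S,T)\ge2\epsilon$, one of the sets has a point at distance at least $2\epsilon$ from the other. Thus (2) implies (1). ∎

**A hard target.** Let $\Gamma=\{0,\frac1{m-1},\dots,1\}^d$, a grid of $N$ points.

**Lemma 2.** *There is a 1-Lipschitz $f_0:\mathcal S_n\to\mathbb R$ such that every $g$ with $|g-f_0|<\epsilon$ satisfies $g(S)\ne g(S\setminus\{x\})$ whenever $x\in S\subseteq\Gamma$ and $2\le|S|\le n$.*

*Proof.* Put $f_0(S)=(-1)^{|S|}\epsilon$ for $S\subseteq\Gamma$. Distinct subsets of $\Gamma$ are at distance at least $2\epsilon$, so $f_0$ is 1-Lipschitz. Extend it to $\mathcal S_n$ by $S\mapsto\min_{T}\{f_0(T)+d_H(S,T)\}$, where $T\in\mathcal S_n$ ranges over subsets of $\Gamma$. On subsets of $\Gamma$, the function $g$ has the strict sign of $f_0$. ∎

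**Suitable orders.** A family of total orders on a finite set is *$n$-suitable* if, for every subset $S$ with $|S|\le n$ and every $x\in S$, some order makes $x$ the largest element of $S$. Let $D(n,N)$ be the least size of such a family on $N$ elements. An order and its reverse show that $D(2,N)=2$.

We use the theorem of Erdős and Szekeres (1935) in its iterated form. Given $k$ real functions on a sequence of length $s$, there is a subsequence of length at least $s^{2^{-k}}$ along which each function is weakly monotone.

The next estimates are convenient forms of results of Dushnik, Spencer and Kierstead.

**Proposition 3** (proof in the appendix). *Let $n,N\ge3$ and $D=D(n,N)$.*

- *(a) $D\ge\min\{N/2,\ n^2/4\}$. If $n\ge3\sqrt N$, then $D\ge(1-2/n)N$.*
- *(b) $D\ge\log\log N$, and $D\ge\min\{\frac18\log N,\ 2^{n-3}(\log\log N-1)\}$.*
- *(c) $V:=\min\{N,\ n^2\log N,\ 2^n\log\log N\}\le128\,D\log^2(16D)$.*
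- *(d) $D(n+1,N)\le4n^2\lceil\log N/\log n\rceil^2$.*

## 3 Latent Dimension for Sets of Arbitrary Size

The main result of this section compares the latent dimension with the number of suitable orders.

**Theorem 4.** *For $n\ge2$,*
$$\max\{d,\ D(n,N)\}\le M^*\le\min\big\{N,\ (d+1)D(n+1,N),\ (2nd+1)D(n,N),\ Cn^2d\log(md)\big\}.$$

For $n=2$ this gives $M^*\le8d+2$ at every accuracy. Before the proof, we record what follows from parts (a) and (d) of Proposition 3.

**Corollary 5.** *Let $n\ge3$. If $n\ge3\sqrt N$, then $(1-2/n)N\le M^*\le N$. If $n^2\le N\le n^\beta$ for an integer $\beta$, then $n^2/4\le M^*\le4(d+1)\beta^2n^2$.*

For example, with $n=1024$ and $d=3$, a single pooling layer of 1024 features cannot guarantee error below $1/20$.

*Proof of Theorem 4.*

**Lower bounds.** Suppose $\rho\circ F_\Phi$ approximates the target $f_0$ of Lemma 2. For $x\in S\subseteq\Gamma$ with $2\le|S|\le n$, removing $x$ changes $F_\Phi(S)$. So $x$ is the unique maximizer in $S$ of some coordinate of $\Phi$. Order $\Gamma$ by each coordinate, breaking ties arbitrarily. These orders are $n$-suitable, so $M^*\ge D(n,N)$.

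Next, suppose $M<d$. The Borsuk–Ulam theorem gives opposite points $x,x'$ on the boundary of $\Omega$ with $\Phi(x)=\Phi(x')$. The network then agrees on $\{x\}$ and $\{x,x'\}$. The 1-Lipschitz function $\frac12\operatorname{diam}S$ takes the values $0$ and $\frac12$ on these sets, so its error is at least $\frac14\ge\epsilon$.

**One feature per cell.** Cover $\Omega$ by $N$ closed cubes of side $1/m$. For each cube, take a continuous nonnegative function that is positive on it and has support of diameter less than $2\epsilon$. These functions satisfy (2). This is the construction of Qi et al. (2017).

**Shifted grids.** Given $J\ge1$, choose $\delta>0$ with $J\delta<1/m$ and $1/m+J\delta<2\epsilon$. For $q=0,\dots,J-1$, remove from $[0,1]$ the open intervals
$$\big(\tfrac am+q\delta,\ \tfrac am+(q+1)\delta\big),\qquad a=1,\dots,m-1.$$
This leaves $m$ closed intervals. Their $d$-fold products are the $N$ *boxes of grid $q$*. We say that a grid *covers* $x$ if one of its boxes contains $x$.

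The removed intervals are pairwise disjoint over all $a$ and $q$. Each coordinate of $x$ therefore spoils at most one grid, so every point is covered by all but at most $d$ grids.

In each grid, enlarge the intervals slightly. This gives disjoint boxes $B^+\supset B$ of diameter less than $2\epsilon$. Choose continuous functions $\beta_B:\Omega\to[0,1]$ that equal one on $B$ and vanish outside $B^+$. We view an order on the boxes of grid $q$ as a bijection $\pi$ onto $\{1,\dots,N\}$, and associate with it the feature
$$\phi_{q,\pi}=\sum_B\pi(B)\,\beta_B.\tag{3}$$
This feature equals $\pi(B)$ on $B$, is at most $\pi(B)$ on $B^+$, and vanishes outside the enlarged boxes.

**The bound $(d+1)D(n+1,N)$.** Take $J=d+1$, with an $(n+1)$-suitable family on each grid. Let $\operatorname{dist}(x,T)\ge2\epsilon$. Some grid has a box $B$ containing $x$. The set $T$ meets at most $n$ enlarged boxes of this grid, and it misses $B^+$. Some order ranks $B$ above all the boxes that $T$ meets. Its feature verifies (2).

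**The bound $(2nd+1)D(n,N)$.** Take $J=2nd+1$, with an $n$-suitable family on each grid. Suppose $F_\Phi(S)=F_\Phi(T)$. Since $|S\cup T|\le2n$, some grid covers all of $S\cup T$. Each pooled feature of this grid names the top occupied box in one order. By suitability, every occupied box is named. So $S$ and $T$ occupy the same boxes, which gives (1).

**The bound $Cn^2d\log(md)$.** Take $J=2d$, with $R$ independent uniformly random orders on each grid. The *type* of a point records which boxes and enlarged boxes contain it, over all grids. It is determined by the position of each coordinate relative to at most $8md$ endpoints. So there are at most $(17md)^d$ types.

Let $\operatorname{dist}(x,T)\ge2\epsilon$. At least $d$ grids cover $x$. Each order on such a grid ranks the box of $x$ above the enlarged boxes meeting $T$ with probability at least $1/(n+1)$. So all these orders fail with probability at most $e^{-dR/(n+1)}$.

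This event depends only on the types of $x$ and of the points of $T$. There are at most $(17md)^{d(n+1)}$ choices of these types. Hence (2) holds with positive probability once $R>(n+1)^2\ln(17md)$. The construction has $2dR$ features. ∎

## 4 Latent Dimension for Sets of Fixed Size

For fixed $n\ge3$, Theorem 4 and Spencer's bound give $M^*=O(d\log\log N)$. In this section we replace the product by a sum, and then find the exact constant for $n=3$.

### 4.1 Dimension and Accuracy Contribute Additively

**Theorem 6.** *For $n\ge3$,*
$$\tfrac12(d+\log\log m)\le M^*\le Cn2^n\big(\log\log m+n^2d\log n\big).$$
*For fixed $n$ and $d$, also $M^*\ge(2^{n-3}-o(1))\log\log(1/\epsilon)$ as $\epsilon\to0$.*

The lower bounds follow from Theorem 4 and Proposition 3(b). Before proving the upper bound, we combine the estimates into one formula.

**Corollary 7.** *Let $n\ge3$, and put*
$$U=\min\{m^d,\ n^2d\log m,\ 2^n(d+\log\log m)\},\qquad G=\min\{d,\ 2^n,\ \log m\}.$$
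*Then*
$$M^*\le CU\log^4U\qquad\text{and}\qquad U\le C\,G\,M^*\log^4M^*.$$
*If $2^n\ge\log N$, the factor $G$ can be omitted.*

*Proof.* For the first inequality, apply the bound of Theorem 4 or Theorem 6 that corresponds to the term attaining $U$. For the second term use $d\le U$, and for the third use $n\le\log U$.

For the second inequality, Theorem 4 and Proposition 3(c) give $V\le CM^*\log^2M^*$. Since $d+\log\log m\le3d\log\log N$, we have $U\le3dV$. Theorem 6 gives $U\le2^{n+1}M^*$. This handles $G=d$ and $G=2^n$.

Suppose $2^n\ge\log N$. If $V$ equals one of its first two terms, then $U\le V$. Otherwise $2^n\le2V$, and so $U\le n^2\log N\le n^22^n\le2V\log^2(2V)$. In both cases the inequality holds without $G$.

Suppose instead that $2^n<\log N$. Then $V\ge2^{n-1}$, so $n\le C\log M^*$. Since $d\le M^*$, we get $U\le n^2d\log m\le C(\log m)M^*\log^2M^*$. This handles $G=\log m$. ∎

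The idea of the upper bound is as follows. Hajnal's orders compare binary words at their first differing digit, with a direction that depends on the position of that digit. Whether $x$ beats $y$ then depends only on this position and on one bit. We arrange that, on most shifted grids, the position is nearly determined by the distance from $x$ to $y$. The cost of specifying that distance is then paid once, and is shared among all the grids.

#### 4.1.1 Preliminaries I: Shifted Grids at All Scales

Fix integers $e,\ell\ge1$ and an odd integer $J$. Put $b=\lceil\log(8J)\rceil$. For $u\in[0,\frac1{4J}]^e$ and a *shift* $q\in\{0,\dots,J-1\}$, the point $u+\frac qJ\mathbf 1$ lies in $[0,1)^e$. List the first binary digits of its $e$ coordinates, then their second digits, and so on up to the $\ell$-th. This gives a word $w_q(u)\in\{0,1\}^{e\ell}$.

Call $q$ *$i$-bad for $u$* if some coordinate of $u+\frac qJ\mathbf 1$ is at distance less than $2^{-i}/(2J)$ from $2^{-i}\mathbb Z$. For $u\ne v$, define the *scale* $s(u,v)$ as the integer $s\ge0$ with
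$$\frac{2^{-s}}{8J}<\|u-v\|\le\frac{2^{-s}}{4J}.$$

**Lemma 8.** *Let $u\ne v$ and $s=s(u,v)$.*

- *(i) For each $i\ge0$, at most $e$ shifts are $i$-bad for $u$.*
- *(ii) If $\|u-v\|\ge2^{-\ell}$, then $w_q(u)\ne w_q(v)$ for every $q$.*
- *(iii) If $q$ is not $s$-bad for $u$ and $w_q(u)\ne w_q(v)$, then the first differing position $p$ satisfies $es<p\le e(s+b)$.*

*Proof.* Since $J$ is odd, the numbers $2^iq/J$ run through all multiples of $1/J$ modulo one. An open interval of length $1/J$ contains at most one of them. So each coordinate makes at most one shift $i$-bad, which proves (i).

Numbers that share their first $i$ digits differ by less than $2^{-i}$. This proves (ii) and the upper bound in (iii).

If $q$ is not $s$-bad, each shifted coordinate of $u$ is farther from $2^{-s}\mathbb Z$ than from the corresponding shifted coordinate of $v$. So their first $s$ digits agree. ∎

For $\sigma\in\{0,1\}^{e\ell}$, let $\pi_\sigma(w)$ be one plus the integer with binary expansion $w\oplus\sigma$. This map is injective. If $w$ and $w'$ first differ at position $p$, then
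$$\pi_\sigma(w)>\pi_\sigma(w')\iff\sigma_p\ne w_p.\tag{4}$$
Define
$$\psi_{q,\sigma}(u)=\pi_\sigma(w_q(u))\cdot\min\Big\{1,\ 2^{\ell+1}J\min_{1\le i\le e}\operatorname{dist}\big(u_i+\tfrac qJ,\,2^{-\ell}\mathbb Z\big)\Big\}.$$
This function is continuous, because the second factor vanishes wherever the word changes. Moreover,
$$\psi_{q,\sigma}(u)\le\pi_\sigma(w_q(u)),\quad\text{with equality if $q$ is not $\ell$-bad for $u$}.\tag{5}$$

#### 4.1.2 Preliminaries II: Projections to the Line

The next lemma is a standard net argument in the spirit of Kashin (1977).

**Lemma 9.** *Let $P=8nd$. There are an integer $h\le Cn$ and vectors $a_1,\dots,a_P\in\mathbb R^d$ with $\|a_c\|_2\le\sqrt d$ such that, for every $v\in\mathbb R^d$, all but at most $4d$ indices $c$ satisfy*
$$2^{-h}\|v\|_2\le|\langle a_c,v\rangle|\le\|v\|_2.\tag{6}$$

*Proof.* Let $g_1,\dots,g_P$ be the rows of a standard Gaussian matrix, and put $A=4\sqrt{8n}$. The expected operator norm is at most $\sqrt P+\sqrt d\le2\sqrt P$. So with probability at least $1/2$ the norm is at most $4\sqrt P=A\sqrt d$. On this event, for every $v$, at most $d$ indices have $|\langle g_c,v\rangle|>A\|v\|_2$.

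Put $h=8n+\lceil\log(48A^2)\rceil$ and $\eta=2^{-h}$. Take an $\eta$-net of the unit sphere with at most $(3/\eta)^d$ points. For a net point $v'$, the events $|\langle g_c,v'\rangle|<2A\eta$ are independent, each with probability at most $2A\eta$. The probability that at least $2d$ of them occur for some net point is at most
$$(3/\eta)^d\,2^P(2A\eta)^{2d}=(12A^22^{8n}\eta)^d\le\tfrac14.$$

Fix a matrix that satisfies the norm bound and avoids this last event. Let $v$ be a unit vector and $v'$ a net point within $\eta$ of it. Discard the indices for which $|\langle g_c,v\rangle|>A$, or $|\langle g_c,v-v'\rangle|>A\eta$, or $|\langle g_c,v'\rangle|<2A\eta$. There are at most $4d$ of them. The others satisfy $A\eta\le|\langle g_c,v\rangle|\le A$. Take $a_c=g_c/A$. ∎

#### 4.1.3 Proof of Theorem 6

We apply Section 4.1.1 with $e=1$ and $J=2n+3$ to the projections
$$u_c(x)=\frac{d+\langle a_c,x\rangle}{8Jd}\in\Big[0,\frac1{4J}\Big],\qquad c=1,\dots,P.$$
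Let $\ell$ be the least integer with $2^{-\ell}\le2^{-h}\cdot2\epsilon/(8Jd)$. Then $\ell\le\log m+C(n+\log d)$.

For each pair $(c,q)$, draw $R$ independent uniform words $\sigma\in\{0,1\}^\ell$ and use the features $\psi_{q,\sigma}\circ u_c$. We show that these $RPJ$ features satisfy (2) with positive probability.

**Good pairs.** Let $T=\{y_1,\dots,y_n\}$, with repetitions allowed, and let $\operatorname{dist}(x,T)\ge2\epsilon$. Call $(c,q)$ *good* if both of the following hold:

- The index $c$ satisfies (6) for each vector $x-y_j$.
- For the point $u_c(x)$, the shift $q$ is not $\ell$-bad, and it is not $s(u_c(x),u_c(y_j))$-bad for any $j$.

At least $P-4nd=P/2$ indices meet the first condition. For each of them, Lemma 8(i) leaves at least $J-(n+1)\ge J/2$ shifts. So there are at least $PJ/4$ good pairs.

**First differing positions.** For a good pair, (6) gives $|u_c(x)-u_c(y_j)|\ge2^{-\ell}$. So the words $w_q(u_c(x))$ and $w_q(u_c(y_j))$ differ. Let $p_{c,q,j}$ be their first differing position, and put
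$$r_j=\big\lfloor\log(\sqrt d/\|x-y_j\|_2)\big\rfloor\in\{0,\dots,\ell\}.$$
By (6), the number $|u_c(x)-u_c(y_j)|$ lies in an interval that depends only on $r_j$ and whose endpoints have ratio $2^{h+1}$. By Lemma 8(iii), $p_{c,q,j}$ therefore lies in a set of at most $h+b+2\le Cn$ integers that depends only on $r_j$.

**The union bound.** Define the *pattern* of $(x,T)$ to consist of the numbers $r_j$, the set of good pairs, the positions $p_{c,q,j}$, and the bits of $w_q(u_c(x))$ at these positions. The number of patterns is at most
$$(\ell+1)^n\,(Cn)^{nPJ}.$$

By (4) and (5), a feature of a good pair verifies (2) if its word $\sigma$ disagrees with $w_q(u_c(x))$ at all the positions $p_{c,q,1},\dots,p_{c,q,n}$. This event depends only on the pattern, and it has probability at least $2^{-n}$. So a given pattern has no such feature with probability at most $\exp(-2^{-n}RPJ/4)$.

With positive probability, then, every pattern has such a feature, provided that
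$$RPJ>2^{n+2}\big(n\ln(\ell+1)+nPJ\ln(Cn)\big).$$
Take the least such $R$. Since $PJ\le Cn^2d$ and $\log(\ell+1)\le\log\log m+C\log(nd)$, Lemma 1 gives the stated bound. ∎

These features take values in $[0,2^\ell]$, and they satisfy (2) with margin one. This justifies the remark on precision in Section 1.1.

### 4.2 The Exact Constant for Three Points

For three points, continuity and dimension cost nothing to leading order.

**Theorem 10.** *For every fixed $d$, $M^*(3,d,\epsilon)=(1+o(1))\log\log(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* The lower bound is part of Theorem 6. For the upper bound, fix an integer $k\ge1$ and let $J$ be the odd number in $\{k+8d,\ k+8d+1\}$. We apply Section 4.1.1 with $e=d$ to $u(x)=x/(4J)$.

Let $\ell$ be the least integer with $4J\,2^{-\ell}\le2\epsilon$. Points with the same word are then at distance less than $2\epsilon$. Write $\Lambda=d\ell$ for the word length, so that $\log\Lambda=(1+o(1))\log\log(1/\epsilon)$. Each shift will distinguish positions only modulo a small integer.

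**Moduli.** Put $Q=\lceil\Lambda^{1/k+1/k^2}\rceil$. For small $\epsilon$, there are integers $\mu_0,\dots,\mu_{J-1}\in(Q,2Q]$ with the following property:

> (∗) For every integer $\Delta$ with $|\Delta|\le\Lambda$, fewer than $k$ shifts $q$ have $\mu_q$ dividing a nonzero integer in $[\Delta-db,\ \Delta+db]$.

To see this, choose the moduli independently and uniformly. By the divisor bound, the nonzero integers in one such interval have $\Lambda^{o(1)}$ divisors in total. So (∗) fails with probability at most
$$(2\Lambda+1)\,2^J\big(\Lambda^{o(1)}/Q\big)^k=\Lambda^{-1/k+o(1)}.$$

**Features.** We use a classical set system (see Kleitman and Spencer, 1973). Consider the subsets of $\{1,\dots,R\}$ that have size $\lfloor R/2\rfloor$ and contain $1$. Any two distinct such sets intersect, neither contains the other, and their union is not everything. There are at least $2Q$ of them for some $R=(1+o(1))\log Q$.

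For each shift $q$, assign distinct such sets to the residues modulo $\mu_q$. Define $R$ words by letting $\sigma^{q,r}_p=1$ exactly when $r$ lies in the set assigned to $p\bmod\mu_q$. As $r$ varies, these words take both values at any one position. They also take all four pairs of values at any two positions that are incongruent modulo $\mu_q$. We use the $JR$ features $\psi_{q,\sigma^{q,r}}\circ u$.

**Verification of (1).** Suppose $F_\Phi(S)=F_\Phi(T)$, and let $x\in S$. Let $y_j$ denote the other points of $S$, of which there are at most two, and put $s_j=s(u(x),u(y_j))$. Discard the following shifts:

- those that are $\ell$-bad for $u(z)$ for some $z\in S\cup T$, at most $6d$ in total;
- those that are $s_j$-bad for $u(x)$ for some $j$, at most $2d$ in total;
- if there are two points $y_j$ and both have $s_j<\ell$, the fewer than $k$ shifts in (∗) for $\Delta=d(s_1-s_2)$.

Some shift $q$ remains. If the word of $y_j$ differs from that of $x$, Lemma 8(iii) places the first difference at a position $p_j\in(ds_j,\ ds_j+db]$. In particular $s_j<\ell$.

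If both words differ from that of $x$, then $|p_1-p_2-\Delta|\le db$. By the choice of $q$, the positions $p_1,p_2$ are then either equal or incongruent modulo $\mu_q$. So in every case some $\sigma=\sigma^{q,r}$ disagrees with $w_q(u(x))$ at each $p_j$.

By (4) and (5), the maximum of the corresponding feature over $S$ is $\pi_\sigma(w_q(u(x)))$. Some $y\in T$ attains the same value. As $q$ is not $\ell$-bad for $u(y)$, the points $x$ and $y$ have the same word. Hence $\operatorname{dist}(x,T)<2\epsilon$. Exchanging $S$ and $T$ gives (1).

Lemma 1 now yields
$$M^*\le JR\le(k+8d+1)\Big(\frac1k+\frac1{k^2}\Big)(1+o(1))\log\log(1/\epsilon).$$
Since $k$ is arbitrary, the theorem follows. ∎

## 5 Latent Dimension for Stacked Max Pooling

A network with *$L$ max-pooling layers* computes
$$g_t=\max_{x\in S}\Phi_t(x,g_1,\dots,g_{t-1})\in\mathbb R^{M_t},\qquad t=1,\dots,L,$$
and outputs $\rho(g_1,\dots,g_L)$. Let $M_L^*(n,d,\epsilon)$ be defined like $M^*$, using the total dimension $M_1+\dots+M_L$. Layers with $M_t=0$ are allowed.

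The lower bound below holds for arbitrary maps $\Phi_t$. It therefore covers the alignment networks of the full PointNet architecture, each of which adds one pooling layer.

**Theorem 11.** *If $n\le2L$, then $M_L^*\le(n+1)(2nd+1)$ for every $\epsilon$. If $n>2L$, then $M_L^*>\log\log N-L$. In the second case, for fixed $n,d,L$, we have $M_L^*=\Theta(\log\log(1/\epsilon))$.*

*Proof.* Suppose $n\le2L$. Take the $2nd+1$ shifted grids of Section 3. On each grid take one order and its reverse, with their features (3). For each such feature $\phi$, put $\gamma_0=N+1$ and compute in layer $t$
$$\gamma_t=\max_{x\in S}\ \phi(x)\,\min\{1,\max\{0,\gamma_{t-1}-\phi(x)\}\},\qquad t=1,\dots,\lceil n/2\rceil.$$

If the grid covers $S$, then $\gamma_t$ is the $t$-th largest rank of an occupied box, or zero if there is none. The order and its reverse thus list all occupied boxes. Any two sets in $\mathcal S_n$ are covered by a common grid, so the pooled features satisfy (1). Their number is $2\lceil n/2\rceil(2nd+1)\le(n+1)(2nd+1)$.

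The pooled features are continuous in $S$. By uniform continuity, they change arbitrarily little when the maps $\Phi_t$ are replaced by sufficiently close ReLU networks. So the proof of Lemma 1 applies.

Now suppose $n>2L$, and consider a network of total dimension $M\le\log\log N-L$. List $\Gamma$ as a sequence $A_0$, and put $E_0=\emptyset$. We construct subsequences $A_t$ and sets $E_t$ of $2t$ points disjoint from them, such that $g_1,\dots,g_t$ are constant over all $S$ with $E_t\subseteq S\subseteq E_t\cup A_t$.

At step $t$, the values $g_1,\dots,g_{t-1}$ are already fixed. So $\Phi_t$ consists of $M_t$ fixed functions on $A_{t-1}$. They are all monotone along a subsequence $B_t$ of length at least $|A_{t-1}|^{2^{-M_t}}$. Add the two endpoints of $B_t$ to $E_{t-1}$ to form $E_t$, and let $A_t$ be the rest of $B_t$. Each of the $M_t$ functions attains its maximum over $B_t$ at an endpoint. Hence $g_t$ is constant as required.

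It remains to check the sizes. If $|B_t|\ge4$, then $|A_t|=|B_t|-2\ge\sqrt{|B_t|}$. By induction,
$$|B_t|\ge N^{2^{-(M_1+\dots+M_t+t-1)}}\ge N^{2^{-(M+L-1)}}\ge4 .$$
So $A_L$ contains a point $x$. The network agrees on $E_L$ and $E_L\cup\{x\}$, and $2L+1\le n$. By Lemma 2 it cannot approximate $f_0$.

The last assertion follows from $M_L^*\le M^*$ and Theorem 6. ∎

## Appendix A. Proofs

We prove Proposition 3. The arguments adapt those of Dushnik (1950), Spencer (1971) and Kierstead (1996). Part (c) also uses a counting idea from the theory of cover-free families (Füredi, 1996), and part (d) uses the codes of Kautz and Singleton (1964).

Say that a set $Y$ *dominates* $x$ on a family of orders if, in each of these orders, some element of $Y$ lies above $x$.

**Lemma 12.** *Let $K$ be a family of at most $k$ orders on a set $A$, and let $t\ge0$ be an integer with $|A|\ge2^{2k+2t}$. Then there are $Y\subseteq A$, $A'\subseteq A\setminus Y$ and $K'\subseteq K$ with*
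$$|Y|=t,\qquad|A'|\ge2^{-2k-2t}|A|,\qquad|K'|\le2^{-t}k,$$
*such that $Y$ dominates every element of $A'$ on $K\setminus K'$.*

*Proof.* Of any two elements, one lies above the other in at most half of the orders. So there is a $y$ such that at least $(|A|-1)/2$ other elements each lie above $y$ in at most half of the orders. Among these elements, at least $(|A|-1)2^{-|K|-1}\ge|A|2^{-|K|-2}$ lie above $y$ in exactly the same orders.

Put $y$ into $Y$, and keep only these elements and these orders. Perform this step $t$ times. The sizes of the successive families of orders sum to at most $2k$. This gives the bound on $|A'|$, and it shows that at least two elements are available at each step. ∎

*Proof of Proposition 3.* If $n>N$, then $D=N$ and (a)–(c) are immediate. So for these parts assume $n\le N$, which implies $D\ge n$. Fix an $n$-suitable family of $D$ orders.

**(a)** Let $1\le k\le n/2$, and suppose $N\ge D+k$. Choose $k$ elements none of which is at the top of any order. One of them, $x$, is the largest of the $k$ in at most $D/k$ orders. Adding the top elements of these orders gives a set in which $x$ is never largest. So $k+D/k>n$.

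We conclude that $D>N-k$ or $D>k(n-k)$. The choice $k=\lfloor n/2\rfloor$ gives the first claim. If $n\ge3\sqrt N$, choose $k=\lceil2N/n\rceil\le n/2$. Then $k(n-k)\ge N\ge D$, so $D\ge N-k+1\ge(1-2/n)N$.

**(b)** No three-term sequence can be monotone in every order, since its middle term would never be largest. The Erdős–Szekeres theorem therefore gives $N^{2^{-D}}\le2$, which is the first claim.

For the second claim, we may assume $\log N>8D$. Apply Lemma 12 with $k=D$ and $t=n-3\le D$. No three-term sequence in $A'$ can be monotone in every order of $K'$, since its endpoints together with $Y$ would dominate its middle term on all orders. Hence
$$\tfrac12\log N\le\log N-4D\le\log|A'|\le2^{|K'|}\le2^{D/2^{n-3}}.$$
Taking logarithms gives the claim.

**(c)** Put $\lambda=\log(16D)$. If $\log N\le4\lambda$, then (a) gives $D\ge V/(16\lambda)$. So assume $\log N>4\lambda$.

By (b), either $D\ge V/16$ or $\log N\le8D$, and we may assume the latter. If $n\le4\lambda$, then $V\le n^2\log N\le128D\lambda^2$. So assume also that $n>4\lambda$, and put
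$$t=\Big\lfloor\frac{\log N}{2\lambda}\Big\rfloor\ge\frac{\log N}{4\lambda},\qquad s=\lfloor\log t\rfloor+1\le\min\{t,\lambda\},\qquad k=\lfloor n/2\rfloor.$$

For a nonempty family $K$ of at most $t$ orders, call $x$ *$K$-exposed* if no set of at most $s$ elements dominates it on $K$. Fewer than $16^t$ elements are $K$-exposed. Otherwise we could apply Lemma 12 to these elements with $s$ steps, and it would give $K'=\emptyset$ and $A'\ne\emptyset$, a contradiction.

There are at most $D^t$ families $K$. So at most $(16D)^t\le\sqrt N$ elements are exposed for some family. Since $k\le N/2$, we can choose $k$ elements that are not exposed for any family.

One of them, $x$, is the largest of the $k$ in at most $D/k$ orders. Split these orders into at most $\lceil D/(kt)\rceil$ families of size at most $t$. For each family, add at most $s$ elements that dominate $x$ on it. In the resulting set $x$ is never largest, so
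$$k+s\lceil D/(kt)\rceil>n.$$
Therefore $D/(kt)>n/(2\lambda)-1>n/(4\lambda)$. Since $k\ge n/3$, this gives $D>n^2\log N/(48\lambda^2)\ge V/(48\lambda^2)$.

**(d)** Put $k=\lceil\log N/\log n\rceil$ and choose a prime $p\in(nk,2nk]$. Since $p^k\ge N$, we can label the elements by distinct polynomials over $\mathbb F_p$ of degree less than $k$. For each $(a,z)\in\mathbb F_p^2$, take an order that places the polynomials with value $z$ at $a$ above all others.

Given one polynomial and at most $n$ others, there are fewer than $p$ points at which the first agrees with any of the others. At any remaining point $a$, the order for its value $z$ places it above them all. These $p^2\le4n^2k^2$ orders are therefore $(n+1)$-suitable. ∎
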